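# When Do Decentralized Clients Agree on a Sharpness-Aware Perturbation?

Claude

*Autonomous unpublished manuscript*

## Abstract

Global sharpness is defined by one perturbation shared by all clients. The decentralized algorithm GFlat instead lets each client perturb along its own last model difference. We ask whether these perturbations agree, and answer the question exactly for quadratic losses with a common Hessian, heterogeneous minimizers and high-dimensional gradient noise, on every transitive network. Heterogeneity drops out of the answer, but the network does not. If the mixing matrix has an eigenvalue below $-1/3$, agreement vanishes as the noise vanishes. Under lazy gossip, with a fixed share of the noise in the sharpest directions, disagreement is governed by the expected number of returns of the gossip walk. Large rings and planar tori then reach agreement at no fixed radius, while higher-dimensional tori have an explicit critical radius. We also identify the objective that the algorithm descends, and show that agreement and linear speedup exclude each other. Averaging the model differences restores agreement without further communication. On a ring of $n$ clients, a memory of order $\sqrt n$ steps is necessary and sufficient.

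## 1 Introduction

In decentralized learning, clients train a common model by exchanging parameters with their neighbors (Lian et al., 2017). Sharpness-Aware Minimization (SAM) seeks flat minima by evaluating gradients at perturbed parameters (Foret et al., 2021). The two are hard to combine, because the sharpness of the global loss is measured along a single direction that no client can compute alone.

GFlat (Choudhary, Aketi & Roy, TMLR) estimates this direction by normalizing the local model difference $d_i^t=x_i^{t-1}-x_i^t$. Its analysis leaves open how good the estimate is. The convergence theorem carries the direction error as a free parameter. Lemma 5 of that paper bounds the mean squared error of $d_i^t$ by $O(1/T)$ at step size $\eta\asymp\sqrt{n/T}$. For fixed $n$ this is $O(\eta^2)$, the order of $\|d_i^t\|^2$ itself, so the bound says nothing about direction.

In this work, we ask a question that precedes the accuracy of the estimate: *do the clients perturb in the same direction at all?* Consensus of the models does not settle it, because normalization cancels the step size. Each perturbation also changes the next model difference, so the perturbations form a nonlinear feedback loop on the graph.

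We solve this loop on noisy quadratics at a fixed perturbation radius. Our contributions are as follows.

- We determine the agreement along the trajectory, for exponentially long times. The averaged model descends an explicit barrier regularization of the global SAM loss (Theorem 1).
- We compute the steady-state loss to first order in $\eta$. For GFlat it has a linear speedup only if the perturbations are nearly orthogonal on average (Theorem 2).
- We give matching bounds on disagreement and identify two obstructions: a mixing eigenvalue below $-1/3$, and recurrence of the gossip walk (Theorem 3).
- We find how much local memory removes these obstructions on rings and tori (Corollary 4).

## 2 Related Work

### 2.1 Shared Perturbations in Distributed Learning

FedLESAM (Fan et al., 2024) perturbs along a difference of server models. Its Theorem 2 bounds the direction error in terms of assumed bounds on normalized gradients. Sun & Tao (2026) compare objectives with shared and independent perturbations, and Yuan et al. (2026) filter perturbation disagreement. These works use a server, so the feedback through gossip does not arise.

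The moving average of model differences that we use is the buffer of Quasi-Global Momentum (Lin et al., 2021). Averaged perturbation directions appear in centralized SAM in Li & Giannakis (2023) and, with the opposite sign, in Becker et al. (2024). The value $-1/3$ is also the spectral threshold of D² (Tang et al., 2018).

### 2.2 Dynamics of Sharpness-Aware Minimization

Bartlett et al. (2023) determine the limiting oscillation of noiseless SAM on quadratics. Wen et al. (2023) derive its drift along minimizers, and Compagnoni et al. (2023) give diffusion approximations. These results concern one machine. To our knowledge, neither the agreement of model-difference perturbations nor the objective they induce has been determined on a network.

### 2.3 Order on Networks

Our equation for the normalizing factor is analogous to the constraint equation of the spherical model (Berlin & Kac, 1952). The relation between recurrence and the absence of order is known for equilibrium spin systems (Mermin & Wagner, 1966; Cassi, 1992; Burioni et al., 1999). Linear consensus systems show the same dependence on dimension (Bamieh et al., 2012).

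GFlat is nonlinear and comes with no Gibbs measure, so those theorems do not apply. Our proof uses the small-gain principle (Zames, 1966) to compare the algorithm with a Gaussian process.

## 3 Background

There are $n$ clients with losses $f_i$ on $\mathbb R^D$, a global loss $f=\frac1n\sum_i f_i$, and a mixing matrix $W$. A bar denotes the average over clients. The global sharpness-aware objective is

$$f_\rho(x)=\max_{\|\xi\|\le\rho}\frac1n\sum_{i=1}^n f_i(x+\xi). \tag{1}$$

GFlat mixes the normalized model difference, with weight $s$, and the normalized local gradient, with weight $1-s$. We study $s=1$. This isolates the global estimate and is the setting of that paper's ImageNet experiments.

If client $i$ uses the perturbation $\rho v_i^t$ with $\|v_i^t\|=1$, we define the **agreement**

$$A^t=\|\bar v^t\|^2=\frac1{n^2}\sum_{i,j}\langle v_i^t,v_j^t\rangle .$$

It equals $1$ for a shared perturbation and $1/n$ for mutually orthogonal ones.

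## 4 Methodology

We analyze GFlat together with a variant that averages its model differences over about $1/b$ steps.

**Algorithm 1** GFlat with memory ($\beta=0$ is GFlat with $s=1$)

**Input:** a common initial model $x_i^0=x^0$, step size $\eta$, radius $\rho>0$, $\beta\in[0,1)$, $b=1-\beta$, and $m_i^0=0$.

For $t=0,1,\dots$, each client $i$ computes:

1. $v_i^t=m_i^t/\|m_i^t\|$, with $v_i^t=0$ if $m_i^t=0$.
2. $g_i^t=\nabla f_i(x_i^t+\rho v_i^t)+\zeta_i^t$, where $\zeta_i^t$ is gradient noise.
3. $x_i^{t+1}=\sum_j W_{ij}(x_j^t-\eta g_j^t)$.
4. $m_i^{t+1}=\beta m_i^t+b\,u_i^{t+1}$, where $u_i^{t+1}=(x_i^t-x_i^{t+1})/\eta$.

Subtracting consecutive updates gives

$$u^{t+1}=W(u^t+g^t-g^{t-1}),\qquad u^0=g^{-1}=0. \tag{2}$$

This is the dynamic average consensus recursion behind gradient tracking (Nedić et al., 2017). It removes constant differences between the clients' gradients. It also contains no step size, so the feedback from $v^t$ to $g^t$ survives as $\eta\to0$.

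In high dimension, we will show that all the norms $\|m_i^t\|$ stay near one slowly varying number $\mu$. Replacing the norms by $\mu$ makes the loop linear, and the requirement $\|v_i^t\|=1$ then determines $\mu$.

## 5 Agreement Analysis

**Assumption 1** *Losses:* $f_i(x)=\frac12x^\top Hx-h_i^\top x$, where $\sum_i h_i=0$ and $\|h_i\|\le\delta$. The symmetric matrix $H$ satisfies $H\succeq\ell I\succ0$ and has largest eigenvalue $L$.

**Assumption 2** *Noise:* The $\zeta_i^t\sim\mathcal N(0,\Sigma)$ are independent. Write $\sigma^2=\operatorname{tr}\Sigma$, and let $r=\sigma^2/\|\Sigma\|$ be the effective rank. Define a measure $\nu$ on $[\ell,L]$ by $\int\phi\,d\nu=\operatorname{tr}(\phi(H)\Sigma)$. The share $p=\nu(\{L\})/\sigma^2$ is positive.

**Assumption 3** *Network:* $W$ is symmetric, doubly stochastic and invariant under a transitive group of permutations of the clients. Its eigenvalues are $1=w_1>w_2\ge\dots\ge w_n>-1$.

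Define

$$\Gamma=\max\Big\{1,\ \frac{-2bw_n}{(1+\beta)(1+w_n)}\Big\}.$$

For GFlat, $\Gamma>1$ exactly when $w_n<-1/3$. For $\mu>\Gamma\rho L$, put

$$\psi(w,\lambda,\mu)=\frac{2b^2w^2}{\big[(1-\beta w)\mu-bw\rho\lambda\big]\big[(1+\beta)(1+w)\mu+2bw\rho\lambda\big]}, \tag{3}$$

$$\Phi_k(\mu)=\frac1n\int\psi(w_k,\lambda,\mu)\,\nu(d\lambda),\qquad \Phi=\sum_{k\ge1}\Phi_k,\qquad \Phi_\perp=\sum_{k\ge2}\Phi_k .$$

For $w=w_k$, both brackets in (3) are positive and increase with $\mu$. At $\mu=\Gamma\rho L$ and $\lambda=L$, one of them vanishes for $w=1$ or $w=w_n$. Hence $\Phi$ decreases from $\infty$ to $0$, and for every $x$ there is a unique $\mu(x)>\Gamma\rho L$ solving

$$\|(\mu I-\rho H)^{-1}Hx\|^2+\Phi(\mu)=1. \tag{4}$$

Set $\mu_\star=\mu(0)$ and $A_\star=\Phi_1(\mu_\star)=1-\Phi_\perp(\mu_\star)$. Finally, let

$$F(x)=f(x)+\frac\rho2\min_{\mu>\Gamma\rho L}\Big\{\nabla f(x)^\top(\mu I-\rho H)^{-1}\nabla f(x)+\mu+\int_\mu^\infty\Phi\Big\}. \tag{5}$$

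Fix $\gamma\in(0,1]$ with $\mu_\star\ge(1+\gamma)\Gamma\rho L$. The atom of $\nu$ at $L$ provides such a $\gamma$ in terms of $W,\beta,\rho,L,\sigma,p$ alone. Our constants depend on

$$\mathcal P=(W,\beta,\rho,\ell,L,\sigma,\delta,\|x^0\|,\gamma),$$

and not otherwise on the dimension.

**Theorem 1** *Let Assumptions 1–3 hold and $\|\nabla f(x^0)\|\ge4\Gamma\rho L$. Let $\dot X=-\nabla F(X)$ with $X(0)=x^0$. For every $\varepsilon>0$ there are $\eta_0,t_0,c,C>0$, depending on $\mathcal P$ and $\varepsilon$, with the following property. For $\eta\le\eta_0$ and $T\ge1$, with probability at least $1-CTe^{-cr}$,*

$$\|\bar x^t-X(\eta t)\|\le\varepsilon,\qquad \big|\|m_i^t\|-\mu(\bar x^t)\big|\le\varepsilon,\qquad \big|A^t-1+\Phi_\perp(\mu(\bar x^t))\big|\le\varepsilon$$

*for all $i$ and all $t_0\le t\le T$.*

**Remark 1.** The heterogeneity vectors $h_i$ appear in neither (4) nor (5). In this respect the model difference works as intended.

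**Remark 2.** Let $\sigma\to0$ with $\nu/\sigma^2$ fixed. The barrier $\int_\mu^\infty\Phi$ in (5) disappears, and the minimum becomes an infimum. If $\Gamma=1$, the limit of $F$ is exactly $f_\rho$, by strong duality for the trust-region problem (Boyd & Vandenberghe, 2004, Section 5.2.4). If $\Gamma>1$, the limit near $0$ is $f(x)+\frac12x^\top H^2(\Gamma LI-H)^{-1}x$ plus a constant. This function is smooth, whereas $f_\rho$ has a kink at $0$. Thus *the low-noise objective of GFlat is (1) if and only if $w_n\ge-1/3$.*

The next result describes the steady state on a finer scale.

**Theorem 2** *Under the hypotheses of Theorem 1, let $\eta\le\eta_1(\mathcal P)$. There are $t_1,c,C>0$, depending on $\mathcal P$ and $\eta$, such that with probability at least $1-CTe^{-cr}$, for all $t_1\le t\le T$,*

$$A^t=A_\star+O(\eta),\qquad f(\bar x^t)=\eta\,\mathcal E+O(\eta^2),\qquad \mathcal E=\frac1{4n}\int\frac{\mu_\star}{\mu_\star-\rho\lambda}\,\nu(d\lambda).$$

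*The implied constants depend only on $\mathcal P$. Moreover,*

$$\frac{\mu_\star^2A_\star}{4b}\le\mathcal E\le\frac{\mu_\star^2A_\star}{2b},\qquad \Gamma\rho L<\mu_\star\le\Gamma(\rho L+\sigma). \tag{6}$$

**Remark 3.** Fix $\rho,\nu,\beta$ and let the network grow with $\Gamma$ bounded. Then $\mathcal E=\Theta(A_\star)$. The linear speedup $\mathcal E=O(1/n)$ therefore holds if and only if $A_\star=O(1/n)$. Clients that share a perturbation pay a loss of order at least $\eta\rho^2L^2$, however many they are.

It remains to read $A_\star$ from the network. Let

$$\mathcal R=\frac1n\sum_{k\ge2}\frac{w_k^2}{1-w_k^2}=\sum_{j\ge1}\Big((W^{2j})_{11}-\frac1n\Big),\qquad \Lambda=\frac{b^2\sigma^2\mathcal R}{\rho^2L^2}.$$

The quantity $\mathcal R$ is the expected number of returns of the gossip walk at even times, in excess of the stationary rate.

**Theorem 3** *Let Assumptions 1–3 hold.*

*(a) If $\Gamma>1$, then*
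$$A_\star\le\frac{\Gamma}{\Gamma-1}\min\Big\{\frac1{b\operatorname{tr}W^2},\ \frac{b\sigma^2}{n\Gamma^2\rho^2L^2}\Big\}.$$

*(b) If $W\succeq0$ or $b\le(1+w_n)/2$, then $1-A_\star\le\min\{1,4\Lambda\}$.*

*(c) If $b\operatorname{tr}W^2\ge3$, then $1-A_\star\ge\frac1{12}\min\{1,p\Lambda\}$.*

*Now fix $\rho,\nu,\beta$ and take networks $W_n$ with $n\to\infty$.*

*(d) If $(W_n^{2j})_{11}\to P_j$ for every $j$ and $\sum_jP_j=\infty$, then $A_\star=O(1/n)$.*

*(e) Suppose that $W_n\succeq0$, that the eigenvalue distributions converge weakly to $\pi$, and that $\mathcal R\to\int\frac{w^2}{1-w^2}\pi(dw)<\infty$. Then*
$$A_\star\to\Big(1-\frac{\rho_c^2}{\rho^2}\Big)_+,\qquad \rho_c^2=\rho^2\iint\psi(w,\lambda,\rho L)\,\pi(dw)\,\nu(d\lambda),$$
*and $\rho_c$ does not depend on $\rho$.*

All three theorems are proved in Appendix A.

## 6 Results on Standard Topologies

The GFlat experiments use rings and planar tori with uniform weights, namely $1/3$ and $1/5$ including the self-weight.

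**Corollary 4** *Consider these uniformly weighted networks.*

*(a) Let $\beta=0$. On a torus with both sides at least $4$, $A_\star\le14/n$ for every radius and every noise spectrum. If both sides are even, $A_\star\le15/(2n)$.*

*(b) Let $\beta=0$. On an even ring, $A_\star\le3/4$. As $\sigma\to0$ with $\nu/\sigma^2$ fixed, $A_\star$ tends to $2/3$ on an even ring, to $1$ on an odd ring, and to $0$ on the tori in (a).*

*(c) Fix $\rho$, $\nu$ and $\varepsilon\in(0,1/12)$. The least memory $1/b$ that achieves $A_\star\ge1-\varepsilon$ is $\Theta(\sqrt n)$ on rings and $\Theta(\sqrt{\log n})$ on square tori.*

*Proof:* (a) We have $\operatorname{tr}W^2=n/5$ and $w_n\le(1-4\cos(\pi/5))/5=-1/\sqrt5$. Hence $\Gamma/(\Gamma-1)<2.7$. For even sides, $w_n=-3/5$ and $\Gamma=3$. Apply Theorem 3(a).

(b) An even ring has the simple eigenvalue $-1/3$, and
$$\frac{\psi(-1/3,\lambda,\mu)}{\psi(1,\lambda,\mu)}=\frac{\mu+\rho\lambda}{3\mu+\rho\lambda}\ge\frac13 .$$
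Thus $1-A_\star\ge A_\star/3$. As $\sigma\to0$, (6) gives $\mu_\star\to\rho L$. All terms of $\Phi(\mu_\star)=1$ then vanish except those with $\lambda=L$ and $w\in\{1,-1/3\}$, whose ratio tends to $2:1$. On an odd ring only $w=1$ remains. For tori, use Theorem 3(a).

(c) The eigenvalue at frequency $\vartheta$ satisfies $1-w^2\asymp|\vartheta|^2$, and $w\to1$ as $\vartheta\to0$. Summation gives $\mathcal R\asymp n$ on rings and $\mathcal R\asymp\log n$ on square tori. Theorem 3(b) gives sufficiency. By Theorem 3(c), success requires either $p\Lambda\le12\varepsilon$ or $1/b>\operatorname{tr}W^2/3\asymp n$. ∎

**Table 1:** GFlat ($\beta=0$) on large networks, with $\rho$ and $\nu$ fixed. A lazy network has $W=(I+P)/2$, where $P$ is the simple random walk.

| Network | $\mathcal R$ | Agreement $A_\star$ | Loss coefficient $\mathcal E$ |
|---|---|---|---|
| Exact averaging | $0$ | $1$ | $\Theta(1)$ |
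| Lazy cubic torus, dimension $\ge3$ | $\Theta(1)$ | $\to(1-\rho_c^2/\rho^2)_+$ | $\Theta(1)$ if $\rho>\rho_c$ |
| Square torus, lazy or uniform | $\Theta(\log n)$ | $O(1/n)$ | $O(1/n)$ |
| Ring, lazy or uniform | $\Theta(n)$ | $O(1/n)$ | $O(1/n)$ |

The second row follows from Theorem 3(e), since Riemann sums of $|\vartheta|^{-2}$ converge in dimension at least three. The last two rows follow from Theorem 3(d) and Pólya's recurrence theorem.

## 7 Limitations and Future Work

Our model has a common Hessian, additive Gaussian noise and $s=1$. The proof of Theorem 1 tolerates a sufficiently small non-anticipating error in each gradient. It therefore also covers nearly equal Hessians and $s$ close to $1$, but not general values of either.

The network is fixed first, and the step size must then be small and the effective rank large. Statements about $n\to\infty$ concern the resulting quantities $A_\star$ and $\mathcal E$.

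Keeping $p$ fixed as $r$ grows requires a high-dimensional top eigenspace. The recurrence obstruction and the memory lower bound use this, while the bounds in Theorem 3(a) and (b) do not involve $p$. An isolated top eigenvalue with weak noise can make $\gamma$ vanish as $r$ grows, and that regime remains open. We report no experiments and make no claim about test accuracy.

## 8 Conclusion

Model differences cancel constant gradient heterogeneity, but their directions need not reach consensus. In our model, one scalar equation determines the agreement, the objective being descended and the steady-state loss. Agreement is obstructed by mixing eigenvalues below $-1/3$ and by returns of the gossip walk. Local memory restores it, at the cost of linear speedup.

## A Theoretical Analysis

Stacked vectors carry the Euclidean norm. The matrix $W$ acts on the client index and $H$ on the parameter index, so they commute. Inputs to filters vanish at negative times. Unless stated otherwise, $c$, $C$ and $O(\cdot)$ depend only on $\mathcal P$.

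We use two standard facts. The first is the inequality of Dunkl & Williams (1964) for inner product spaces:

$$\Big\|\frac y{\|y\|}-\frac{y'}{\|y'\|}\Big\|\le\frac{2\|y-y'\|}{\|y\|+\|y'\|}. \tag{7}$$

It also holds for $y=0\ne y'$ with the convention $0/\|0\|=0$.

Second, let $Z$ be Gaussian with $\mathbb E\|Z\|^2\le C$ and $\|\operatorname{Cov}Z\|\le C/r$. The Hanson–Wright inequality (Rudelson & Vershynin, 2013) and a Gaussian tail bound for the linear term give

$$\Pr\big(\big|\|Z\|^2-\mathbb E\|Z\|^2\big|>\theta\big)\le4e^{-c\theta^2r},\qquad 0<\theta\le1. \tag{8}$$

### A.1 The Linear Loop

On the joint eigenspace of $(W,H)$ with eigenvalues $(w,\lambda)$, define

$$G(z)=\frac{bw(z-1)}{(z-\beta)(z-\omega)},\qquad M(z)=\frac{G(z)}{\mu-\rho\lambda G(z)} .$$

We need two versions: the *undamped* one, $\omega=w$, and the *damped* one, $\omega=w(1-\eta\lambda)$. When $\omega=1$, we cancel the factor $z-1$.

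Write $G=\sum_{k\ge1}G_kz^{-k}$ and $(\mathcal Ge)^t=\sum_{k\ge1}G_ke^{t-k}$. Define $M_k(\mu)$ in the same way, and put $N^t[\mu]=\sum_kM_k(\mu)\zeta^{t-k}$. Then

$$\mu N[\mu]=\mathcal G(\rho HN[\mu]+\zeta). \tag{9}$$

Let $\Gamma'=(1+\gamma/4)\Gamma$.

**Lemma 5** *Consider the undamped version, with $\mu\ge(1+\gamma/2)\Gamma\rho L$. There is $q=q(\mathcal P)\in(0,1)$ such that:*

*(i) $\|G_k\|+\|M_k\|+\|\partial_\mu M_k\|\le Cq^k$.*

*(ii) With $|e|_t^2=\sum_{k\le t}q^{2(t-k)}\|e^k\|^2$, we have $|\mathcal Ge|_t\le\Gamma'q|e|_{t-1}\le\Gamma'|e|_t$.*

*(iii) On each eigenspace, $\sum_kM_k^2=\psi(w,\lambda,\mu)$. Consequently,*
$$\mathbb E\|N_i^t[\mu]\|^2=\Phi(\mu)+O(q^t),\qquad \mathbb E\|\bar N^t[\mu]\|^2=\Phi_1(\mu)+O(q^t).$$

*For $\eta$ small in terms of $\mathcal P$, the same holds in the damped version, with $q$ and the constants also depending on $\eta$. In (3), the factors $1-\beta w$ and $1+w$ then become $1-\beta\omega$ and $1+\omega$.*

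*Proof:* For $|z|=1$ and $a\in[0,1]$, we have $|z-1|\le2|z-a|/(1+a)$, by (7) if $a>0$ and trivially if $a=0$. For $w\ge0$, take $a=w$ and use $|z-\beta|\ge b$ to obtain $|G|\le2w/(1+w)\le1$. For $w<0$, take $a=\beta$ and use $|z-w|\ge1+w$ to obtain $|G|\le\Gamma$. In the damped version, the same bounds applied to $\omega$ give $|G|\le\Gamma/(1-\eta L)<\Gamma'$.

All poles lie in a compact subset of the open unit disc. By continuity and the maximum principle, some $q<1$ exceeds their moduli and satisfies $|G|\le\Gamma'$ on $|z|\ge q$. On that region, $|\mu-\rho\lambda G|\ge\gamma\Gamma\rho L/4$. Cauchy's estimates give (i). For (ii), apply Parseval's identity to $q^{-k}e^k$, after discarding the inputs at times $k\ge t$, which do not affect the outputs up to time $t$.

For (iii), put $\kappa=bw\rho\lambda/\mu$, $\alpha_1=\beta+\omega+\kappa$ and $\alpha_0=\beta\omega+\kappa$. Then

$$M(z)=\frac{bw(z-1)}{\mu Q(z)},\qquad Q(z)=z^2-\alpha_1z+\alpha_0=(z-\beta)(z-\omega)\Big(1-\frac{\rho\lambda}\mu G(z)\Big).$$

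If $|\omega|<1$, the roots of $Q$ lie inside the unit disc. The Yule–Walker equations give the first two autocovariances of unit white noise filtered by $1/Q$:

$$\varphi_0=\frac{1+\alpha_0}{(1-\alpha_0)\big((1+\alpha_0)^2-\alpha_1^2\big)},\qquad \varphi_1=\frac{\alpha_1\varphi_0}{1+\alpha_0}. \tag{10}$$

Therefore

$$\sum_kM_k^2=\frac{2b^2w^2(\varphi_0-\varphi_1)}{\mu^2}=\frac{2b^2w^2}{\mu^2(1-\alpha_0)(1+\alpha_0+\alpha_1)},$$

which is the claimed formula. If $\omega=1$, then $M=b/(\mu(z-\alpha_0))$ and $\alpha_1=1+\alpha_0$, so the formula holds again.

Each component of the noise in an orthonormal eigenbasis of $W$ has covariance $\Sigma$. By transitivity, $\mathbb E\|N_i^t\|^2$ does not depend on $i$. Summing over eigenspaces finishes the proof. ∎

In the undamped version, $M_1=bw/\mu$ and $|M|\le\Gamma/(\mu-\Gamma\rho L)$ on the unit circle. Hence

$$\frac{b^2w^2}{\mu^2}\le\psi(w,\lambda,\mu)\le\frac{\Gamma^2}{(\mu-\Gamma\rho L)^2}. \tag{11}$$

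**Lemma 6** *Let $a(x)=(\mu(x)I-\rho H)^{-1}Hx$. Then*
$$\max\{\mu_\star,\|Hx\|\}\le\mu(x)\le\Gamma(\rho L+\sigma)+\|Hx\|.$$
*The maps $\mu$ and $a$ are Lipschitz on each ball about $0$, with constants depending only on $\mathcal P$ and the radius. The function $F$ is $\ell$-strongly convex, and $\nabla F=\mu a$.*

*Proof:* The bounds follow from (4), (11) and $\|Hx\|/\mu\le\|a\|\le1$.

Each bracket in (3) has the form $\alpha\mu+\alpha'$ with $\alpha>0$ and $\alpha'\le\alpha\rho L$. Its logarithmic derivative is therefore at least $1/(2\mu)$, so $\Phi'\le-\Phi/\mu$. The same inequality holds for the first term of (4). At the root, the left side of (4) thus has $\mu$-derivative at most $-1/\mu$, and its $x$-gradient is $O(1)$. The implicit function theorem gives the Lipschitz bounds.

The expression in braces in (5) is jointly convex in $(x,\mu)$, because the matrix fractional function is jointly convex and $\Phi$ decreases. Hence $F-f$ is convex. The first-order condition in $\mu$ is (4), so $\nabla F=Hx+\rho Ha=\mu a$. ∎

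### A.2 Comparison with the Nonlinear Loop

**Lemma 7** *Fix either version of $\mathcal G$. Let $\|V^k\|\le C$ for $0\le k\le t$, let $\mu_k>0$, and put $e=v-V$. Suppose that for all $i$ and all $k\in[K,t]$,*

$$\|V_i^k\|=1+O(\theta), \tag{12}$$
$$m^k-\mu_kV^k=\rho H(\mathcal Ge)^k+O(\theta), \tag{13}$$
$$\|m_i^k\|+\mu_k\|V_i^k\|\ge(2+\gamma)\Gamma\rho L. \tag{14}$$

*Then $|e|_t\le C(\theta+q^{t-K})$, with $C$ independent of $t$, $K$ and $\theta$.*

*Proof:* Apply (7) to $m_i^k$ and $\mu_kV_i^k$. For $k\in[K,t]$, the three hypotheses give

$$\|e^k\|\le\frac{\|(\mathcal Ge)^k\|}{(1+\gamma/2)\Gamma}+C\theta .$$

Times before $K$ contribute at most $Cq^{t-K}$ to $|e|_t$. By Lemma 5(ii),

$$|e|_t\le\frac{1+\gamma/4}{1+\gamma/2}\,|e|_t+C(\theta+q^{t-K}).$$

Rearranging proves the claim. ∎

### A.3 Proof of Theorem 1

We use the undamped filter. Let $\theta$ be small, $K=\lceil\theta^{-2}\rceil$ and $\eta\le\theta/K$. In particular, $q^K=O(\theta)$.

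**Step 1: A priori bounds.** By (8), outside an event of probability $CTe^{-cr}$, all $t\le T$ satisfy

$$\|\zeta_i^t\|\le2\sigma,\qquad \Big\|\frac1K\sum_{k=t}^{t+K-1}\bar\zeta^k\Big\|\le2\sigma\theta. \tag{15}$$

The averaged model obeys

$$\bar x^{t+1}=(I-\eta H)\bar x^t-\eta(\rho H\bar v^t+\bar\zeta^t), \tag{16}$$

so $\|\bar x^t\|\le\|x^0\|+(\rho L+2\sigma)/\ell$. The deviation $x_\perp^t=x^t-\mathbf 1\otimes\bar x^t$ starts at zero and satisfies

$$\|x_\perp^{t+1}\|\le\max_{k\ge2}|w_k|\,(\|x_\perp^t\|+C\eta).$$

Hence $x_\perp^t=O(\eta)$, $x^{t+1}-x^t=O(\eta)$ and $m^t=O(1)$. By Lemma 6, $\mu_t=\mu(\bar x^t)$ and $a_t=a(\bar x^t)$ are bounded and change by $O(\eta)$ per step.

**Step 2: The reference process.** Put $V^t=\mathbf 1\otimes a_t+N^t[\mu_t]$, which is bounded under (15). For $t\ge K$, Lemma 5(i) and Step 1 give $V^t=Z^t+O(\theta)$, where

$$Z^t=\mathbf 1\otimes a_{t-K}+\sum_{k=1}^KM_k(\mu_{t-K})\zeta^{t-k}.$$

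The model $\bar x^{t-K}$ is independent of $\zeta^{t-K},\dots,\zeta^{t-1}$. Conditionally on this model alone, $Z^t$ is Gaussian with covariance norm $O(1/r)$. Lemma 5(iii) and (4) give the conditional moments

$$\mathbb E\|Z_i^t\|^2=1+O(\theta),\qquad \mathbb E\|\bar Z^t\|^2=1-\Phi_\perp(\mu_{t-K})+O(\theta).$$

The function $\Phi_\perp$ is Lipschitz on $[\mu_\star,\infty)$ by Lemma 5. By (8) and a union bound, outside a further event of probability $CTe^{-c\theta^2r}$, all $t\in[K,T]$ satisfy (12) and

$$\|\bar V^t\|^2=1-\Phi_\perp(\mu_t)+O(\theta). \tag{17}$$

The rest of the argument is deterministic.

**Step 3: The comparison equation.** By (2) and line 4 of Algorithm 1, $m=\mathcal Gg$. Put $e=v-V$. Since $H\bar x^t+\rho Ha_t=\mu_ta_t$,

$$g^t=\mathbf 1\otimes\mu_ta_t-h+\big(\rho HN^t[\mu_t]+\zeta^t\big)+\rho He^t+O(\eta).$$

In $(\mathcal Gg)^t$, replace $\mu_{t-k}$ and $a_{t-k}$ by $\mu_t$ and $a_t$, leaving $e$ unchanged. The error is at most $C\sum_kq^kk\eta=O(\eta)$.

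The sum $\sum_kG_k=G(1)$ is the projection onto consensus. It preserves the first term and annihilates $h$, and truncating it at $k=t$ costs $O(q^t)$. By (9), the term in parentheses contributes $\mu_tN^t[\mu_t]$. This proves (13) on $[K,T]$.

**Step 4: Induction.** For $t\le2K$, Lemma 6 gives $\mu_t\ge\|H\bar x^t\|\ge4\Gamma\rho L-C\theta$. Thus (14) holds on $[K,2K]$ when $\theta$ is small.

Suppose (14) holds on $[K,t]$, where $2K-1\le t<T$. Lemma 7 gives $|e|_t\le C\theta$. By (13) and Lemma 5(ii),

$$m^{t+1}=\mu_{t+1}V^{t+1}+O(\theta).$$

The left side of (14) at time $t+1$ is then at least $2\mu_\star-C\theta$. This exceeds $(2+\gamma)\Gamma\rho L$ for small $\theta$. The constants do not depend on $t$, so the induction reaches $T$. For $2K\le t\le T$ we obtain

$$v^t=V^t+O(\theta),\qquad \|m_i^t\|=\mu_t+O(\theta).$$

Together with (17), this proves the last two claims.

**Step 5: The averaged model.** Let $\langle\cdot\rangle$ denote the average over $t\in[j,j+K)$, where $2K\le j\le T-K$. Line 4 of Algorithm 1 telescopes to $\langle\bar m^t\rangle=\langle\bar u^{t+1}\rangle+O(1/K)$. Step 4 gives $\bar v^t=\bar m^t/\mu_j+O(\theta)$ on this block. Averaging (16) and using (15),

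$$(I-\rho H/\mu_j)\langle\bar u^{t+1}\rangle=H\bar x^j+O(\theta).$$

The matrix on the left has a bounded inverse. By Lemma 6,

$$\bar x^{j+K}=\bar x^j-\eta K\big(\nabla F(\bar x^j)+O(\theta)\big).$$

The gradient flow of $F$ fixes $0$ and contracts distances by $e^{-\ell\eta K}$ over time $\eta K$. On bounded sets, it differs from its Euler step by $O((\eta K)^2)=O(\theta\eta K)$. Thus $\Delta_j=\|\bar x^j-X(\eta j)\|$ satisfies

$$\Delta_{j+K}\le e^{-\ell\eta K}\Delta_j+C\theta\eta K,\qquad \Delta_{2K}=O(\theta).$$

It follows that $\Delta_j=O(\theta)$ at all block endpoints. Both paths move by $O(\theta)$ within a block. Choosing $C\theta\le\varepsilon$ and $t_0=2K$ completes the proof. ∎

An additional non-anticipating gradient error of norm at most $\theta$ only changes the constants in Step 1 and adds $O(\theta)$ in Steps 3 and 5. This gives the extension mentioned in Section 7.

### A.4 Proof of Theorem 2

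We now use the damped filter. Its variance function is $\Phi+O(\eta)$ near $\mu_\star$, and $\Phi'\le-\Phi/\mu$. It therefore equals $1$ at some $\mu_\eta=\mu_\star+O(\eta)$.

Apply Theorem 1 with $\varepsilon=\gamma\Gamma\rho L/4$. For small $\eta$, on the event constructed in its proof, $\mu_\eta$ and all $\|m_i^t\|$ with $t_0\le t\le T$ are at least $(1+3\gamma/4)\Gamma\rho L$.

Fix such an $\eta$, and let $O_\eta$ denote bounds that may depend on it. The update reads

$$x^{t+1}=W(I-\eta H)x^t-\eta W(\rho Hv^t+\zeta^t-h).$$

The response of $m$ to $x^0$ decays geometrically. So does its response to $h$, because now $G(1)=0$. Hence

$$m^t=\big(\mathcal G(\rho Hv+\zeta)\big)^t+O_\eta(q^t).$$

Take $V=N[\mu_\eta]$, a new small accuracy $\theta$, and $K\ge t_0$ with $q^K\le\theta$. Equation (9) gives (13) on $[K,T]$, with $\mu_k=\mu_\eta$. Lemma 5(iii) and (8) give (12) with the required probability. The lower bounds above give (14). By Lemma 7, $v^t=V^t+O_\eta(\theta)$ for $t\ge2K$. Applying (8) to $\bar V^t$ yields

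$$A^t=A_\star+O(\eta)+O_\eta(\theta).$$

Let $\tilde x$ solve (16) with $\bar V$ in place of $\bar v$ and $\tilde x^0=0$. For large $t$, $\bar x^t=\tilde x^t+O_\eta(\theta)$. The process $\tilde x$ is Gaussian. Its transfer function from $\bar\zeta$, taken at $w=1$, is

$$-\frac{\eta\,(1+\rho\lambda M(z))}{z-\omega}=-\frac{\eta(z-\beta)}{Q(z)} .$$

Here $1+\alpha_0-\alpha_1=b\eta\lambda$ and $1-\alpha_0=b(1-\rho\lambda/\mu_\star)+O(\eta)$. By (10), the squared coefficients of this filter sum to

$$\eta^2\big[b^2\varphi_0+2\beta(\varphi_0-\varphi_1)\big]=\frac{\eta\,\mu_\star}{2\lambda(\mu_\star-\rho\lambda)}+O(\eta^2).$$

Since $\bar\zeta^t$ has covariance $\Sigma/n$, we obtain $\mathbb Ef(\tilde x^t)=\eta\mathcal E+O(\eta^2)+O_\eta(q^t)$. Apply (8) to $H^{1/2}\tilde x^t$. Then choose $\theta$ and $t_1$ so that all $O_\eta$ errors are at most $\eta^2$.

Finally,

$$A_\star=\frac1n\int\frac{b\,\nu(d\lambda)}{(\mu_\star-\rho\lambda)\big((1+\beta)\mu_\star+b\rho\lambda\big)}. \tag{18}$$

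The last factor in the denominator lies in $[\mu_\star,2\mu_\star]$. This and Lemma 6 prove (6). ∎

### A.5 Proof of Theorem 3

Write $\mu=\mu_\star=(1+\tau)\rho L$. The two brackets in (3) are

$$B_1=(1-w)\mu+bw(\mu-\rho\lambda),\qquad B_2=(1+\beta)(1+w)\mu+2bw\rho\lambda\le2(1+w)\mu .$$

By (11), $1=\Phi(\mu)\ge b^2\sigma^2\operatorname{tr}W^2/(n\mu^2)$. Together with (18), this gives

$$A_\star\le\frac{1+\tau}\tau\cdot\frac{b\sigma^2}{n\mu^2}\le\frac{1+\tau}\tau\cdot\frac1{b\operatorname{tr}W^2}. \tag{19}$$

**(a)** Use $1+\tau>\Gamma$ in (19).

**(b)** For $w\ge0$, we have $B_1\ge(1-w)\rho L$ and $B_2\ge(1+w)\rho L$. For $w<0$, we have $B_1\ge\rho L\ge(1-w)\rho L/2$, and the hypothesis on $b$ gives

$$B_2\ge[2(1+w)-b(1-w)]\rho L\ge(1+w)\rho L.$$

These bounds hold for every $\mu\ge\rho L$. Thus, for $w\ne1$,

$$\psi(w,\lambda,\mu)\le\frac{4b^2w^2}{(1-w^2)\rho^2L^2}. \tag{20}$$

Summing over $k\ge2$ gives $1-A_\star\le4\Lambda$.

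**(c)** If $\tau>1$, then (19) gives $A_\star\le2/3$. Suppose $\tau\le1$. At $\lambda=L$,

$$B_1\le[2(1-w)+b\tau\mathbf 1_{w>0}]\rho L,\qquad B_2\le4(1+w)\rho L.$$

Hence

$$\psi(w,L,\mu)\ge\frac{b^2w^2}{4\rho^2L^2\,(1-w^2+b\tau\mathbf 1_{w>0})}. \tag{21}$$

If $b\tau\le2(1-w_2)$, the last factor in the denominator is at most $3(1-w_k^2)$ for every $k\ge2$. Then $1-A_\star\ge p\Lambda/12$.

Otherwise $w_2>1/2$, and $(1-w_2)\mu\le b\tau\rho L\le b(\mu-\rho\lambda)$ for every $\lambda$. So $B_1$ at $w_2$ is at most twice its value at $w=1$. Since $B_2$ increases with $w$, we get $\Phi_2(\mu)\ge\Phi_1(\mu)/8$. Hence $1-A_\star\ge1/9$.

**(d)** Inequality (21) used only $\tau\le1$. In that case, $\Phi(\mu)=1$ and $b\le1$ give

$$\frac{4\rho^2L^2}{pb^2\sigma^2}\ge\frac1n\sum_k\frac{w_k^2}{1+\tau-w_k^2}=\sum_{j\ge1}\frac{(W_n^{2j})_{11}}{(1+\tau)^j}.$$

If $\tau\to0$ along a subsequence, Fatou's lemma contradicts $\sum_jP_j=\infty$. So $\tau$ is bounded away from zero, and the first bound in (19) gives $A_\star=O(1/n)$.

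**(e)** Here $\Gamma=1$, so $\mu_\star\in[\rho L,\rho L+\sigma]$. Let $\Phi_\infty(\mu)=\iint\psi\,d\pi\,d\nu$.

Weak convergence and the convergence of $\mathcal R$ make $w^2/(1-w^2)$ uniformly integrable under the measures $\frac1n\sum_{k\ge2}\delta_{w_k}$. By (20), $\Phi_\perp\to\Phi_\infty$ uniformly on $[\rho L,\rho L+\sigma]$. The limit is continuous and nonincreasing, and $\Phi_\infty(\rho L)=\rho_c^2/\rho^2$.

Take a subsequence along which $\mu_\star\to\mu_\infty$. Then $A_\star\to1-\Phi_\infty(\mu_\infty)\ge0$. If $\mu_\infty=\rho L$, this is the claimed limit. If $\mu_\infty>\rho L$, then (19) gives $A_\star\to0$. In that case $\rho_c^2/\rho^2\ge\Phi_\infty(\mu_\infty)=1$, so the claimed limit is also $0$.

Finally, $\rho^2\psi(w,\lambda,\rho L)$ does not depend on $\rho$, by (3). ∎
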